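\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Minimal Symplectic Representations of Dissipative Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network with fading memory has to discard its past, while a symplectic map loses neither information nor volume. The classical way around this conflict is to double the variables: a system of dimension $m$ is replaced by its cotangent lift, of dimension $2m$. The Legendre preserving reservoirs of Fong, Tanaka and Aihara have this form. We determine when doubling is necessary, and how many dimensions are needed when it is not.

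On the rigid side, we prove that the echo state property forces Legendre duality. The echo states of any symplectic reservoir lie on a single Legendre graph in suitable canonical coordinates, and on these states the update is a cotangent lift followed by an exact fibre translation. No rate of forgetting is assumed.

If only the readout has to forget, almost half of the dimensions can be saved. Symplectic reservoirs on $\R^{2n}$ with bounded states can simulate all invertible input-driven systems of dimension $m$, with arbitrarily small error at every step, if and only if $m\le\max\{n,2n-3\}$. For Legendre preserving reservoirs the condition is $m\le n$. We also show that recalling the last $2r$ inputs takes exactly $r+1$ degrees of freedom, and that Hamiltonian reservoirs with linear readouts are universal for fading memory filters.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Reservoir Computing, Symplectic Geometry, Hamiltonian Mechanics, Echo State Property, Universal Approximation

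\section{Introduction}

A recurrent model summarizes an input history of unlimited length in a state of fixed size. To do so it has to forget. In reservoir computing this requirement is the echo state property \cite{Jae01}, and it is usually met by making the update contract. Structure preserving learning asks for something quite different. A symplectic update preserves volume, so it cannot contract any open set.

Fong, Tanaka and Aihara \cite{FTA25} proposed reservoirs whose updates are symplectic and preserve Legendre duality, that is, the family of Legendre graphs
\[
L_\psi=\{(q,p): p=d\psi(q)\}.
\]
They proved that such updates are exactly the maps
\begin{equation}\label{eq:normal}
\tau_{d\chi}\circ f^\sharp,\qquad f^\sharp(q,p)=\bigl(f(q),Df(q)^{-\top}p\bigr),\qquad \tau_{d\chi}(q,p)=(q,p+d\chi(q)).
\end{equation}
They pointed out the tension between volume preservation and echo states, and left open the universality of their reservoirs for fading memory filters. In \eqref{eq:normal} the base map $f$ may contract, but each of its coordinates has to be accompanied by a momentum. This leads to the question studied here:

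\begin{center}
\textit{How many dimensions does a symplectic representation need in order to forget?}
\end{center}

We make the question precise through the diagram
\begin{equation}\label{eq:diagram}
\begin{array}{ccc}
\Lambda\subset\R^{2n} & \xrightarrow{\quad\text{symplectic update }F_u\quad} & \Lambda\\[3pt]
{\scriptstyle h}\big\downarrow & & \big\downarrow{\scriptstyle h}\\[3pt]
M\subset\R^{m} & \xrightarrow{\qquad\text{target update }g_u\qquad} & M
\end{array}
\end{equation}
in which $u$ is the input and $h$ is a continuous readout. The set $\Lambda$ must be compact and exactly invariant, so that the reservoir can run forever with bounded states. The diagram must commute up to a prescribed error. The table gives the largest $m$ for which this can be achieved for all targets and all errors. In the last row the targets also have the echo state property.

\begin{center}
\begin{tabular}{ll}
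\toprule
\textbf{Reservoirs on $\R^{2n}$} & \textbf{Largest dimension $m$}\\
\midrule
volume preserving & $2n-1$\\
symplectic & $\max\{n,\,2n-3\}$\\
symplectic and Legendre preserving & $n$\\
symplectic with the echo state property & $n$\\
\bottomrule
\end{tabular}
\end{center}

The first row is elementary. The other three are our main theorem, Theorem~\ref{thm:main}. For $m\ge3$, the smallest phase space that accommodates all systems of dimension $m$ thus has dimension $m+3$ or $m+4$, whichever is even. Symplecticity alone costs a bounded number of dimensions, whereas Legendre duality and the echo state property each cost a factor of two. The agreement of the last two rows reflects a geometric fact: the echo state property implies Legendre duality.

\subsection{Related Work}

The representation of a dissipative system by a conservative one with twice as many variables goes back to Bateman \cite{Bat31}, and it remains the standard method \cite{Gal13,ABL25}. Another approach couples the system to a conservative bath, which either has infinitely many degrees of freedom \cite{FS07} or is accurate only over a finite horizon \cite{SDD11}. To our knowledge, doubling was the best general bound in finite dimension and for unlimited time.

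Echo state networks and simple cycle reservoirs are universal for fading memory filters \cite{GO18,LFT24}, in the sense of \cite{BC85}. These reservoirs are dissipative. The approximation theorems for symplectic networks in \cite{Tur03,JZZ20,FTX26} concern targets that are themselves symplectic maps or embeddings. Recent architectures accommodate damping by replacing symplecticity with conformal symplecticity \cite{XY26}. Here the reservoir is exactly symplectic, and the target need not preserve any structure.

The closest results in symplectic topology are Gromov's $h$-principles \cite[\S3.4]{Gro86} and the work of Buhovsky and Opshtein \cite{BO16}. The latter show that a symplectic homeomorphism can contract a symplectic polydisc of codimension four, but not one of codimension two. For even $m\ge4$ our threshold has the same codimension. The problems differ, however. Smooth approximations of such a homeomorphism follow it for finitely many steps, and do not come with an invariant set. In the other direction, our lower bound has to handle arbitrary compact state sets and continuous readouts. Neither of our bounds uses these theorems.

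Several ingredients are borrowed. The coil in Lemma~\ref{lem:eraser} is an area preserving version of Nash's twist \cite{Nas54}, and immersions of large discs into small ones are also basic to \cite{Gro86,BO16}. Separating the sheets of an immersion in an extra coordinate is the idea behind symplectic folding \cite{LM95,Sch05} and Smale's solenoid \cite{Sma67}. The distribution of Section~\ref{sec:echo} is a form of the accessibility distribution of \cite{JS90}, and its Hamiltonians correspond to the natural outputs of Hamiltonian control systems \cite{CS87}. The volume obstruction to erasure is Landauer's \cite{Lan61}. Finally, it is classical that stable manifolds of hyperbolic orbits of symplectic maps are isotropic. Theorem~\ref{thm:isotropic} assumes no hyperbolicity and uses the dependence on the input instead.

\subsection{Contributions}

We first study the geometry of echo states, then the obstructions to simulation, and finally the reservoirs that attain the resulting bounds.

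\begin{itemize}
\item In Section~\ref{sec:domain} we define simulation and compare it with uniform tracking of trajectories.
\item In Section~\ref{sec:echo} we prove that the echo states of a symplectic reservoir lie on a Legendre graph, on which the update takes the form \eqref{eq:normal}.
\item In Section~\ref{sec:lower} we prove the lower bounds, using two explicit target systems in each dimension.
\item In Section~\ref{sec:upper} we construct a Hamiltonian map of $\R^4$ that erases coordinates, and use it to match the lower bounds. We then treat delay lines and fading memory filters.
\item Appendix~\ref{app} contains two standard extension lemmas.
\end{itemize}

Throughout, smooth means $C^\infty$, the norm $|\cdot|$ is the maximum norm, and $\R^{2n}=T^*\R^n$ carries the form $\omega=\sum_i dq_i\wedge dp_i$. A convex body is a compact convex set with nonempty interior. A map on such a set is smooth if it extends smoothly to a neighbourhood.

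\section{Domain of discourse: driven systems and their simulation}\label{sec:domain}

This section defines the objects in diagram \eqref{eq:diagram}. Inputs range over a convex body $U\subset\R^k$. A \textbf{word} is a finite input sequence $w=(u_1,\dots,u_T)\in U^T$, with $T\ge0$. For a family of maps $F_u$ we put $F_w=F_{u_T}\circ\dots\circ F_{u_1}$. The word $vw$ is $v$ followed by $w$, so that $F_{vw}=F_w\circ F_v$.

\begin{definition}
A \textbf{driven system of dimension $m$} consists of convex bodies $U\subset\R^k$ and $M\subset\R^m$ and a smooth map $g:U\times M\to M$ such that each $g_u=g(u,\cdot)$ is an embedding.
\end{definition}

Examples are the time-one maps of a smooth equation $\dot x=A(x,u)$ with a compact convex trapping region, and echo state networks $x\mapsto\tanh(Wx+W_{\rm in}u)$ with $W$ invertible.

\begin{definition}
A \textbf{symplectic reservoir with $n$ degrees of freedom} is a smooth map $F:U\times\R^{2n}\to\R^{2n}$ such that each $F_u$ is a symplectomorphism. It is \textbf{Hamiltonian} if $F_u$ is the time-one map of a smooth Hamiltonian $H(t,u,z)$, and \textbf{Legendre preserving} if each $F_u$ has the form \eqref{eq:normal}.

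A \textbf{state set} is a nonempty compact set $\Lambda$ with $F_u(\Lambda)\subset\Lambda$ for all $u\in U$. The reservoir has the \textbf{echo state property} (ESP) on $\Lambda$ if
\[
\sup_{w\in U^T}\diam F_w(\Lambda)\longrightarrow0\qquad(T\to\infty).
\]
The ESP for a driven system is defined in the same way, with $M$ in place of $\Lambda$.
\end{definition}

By Dini's theorem, this is equivalent to the usual requirement that each left-infinite input sequence has exactly one trajectory in $\Lambda$.

\begin{definition}
The reservoir $F$ \textbf{$\eps$-simulates} the driven system $g$ if there are a state set $\Lambda$ and a continuous readout $h:\Lambda\to M$ with
\[
|h(F_u(z))-g_u(h(z))|\le\eps\qquad\text{for all }z\in\Lambda,\ u\in U.
\]
The simulation is \textbf{full} if $h(\Lambda)=M$.
\end{definition}

Our constructions will be full simulations with linear readouts. Our lower bounds will hold for all simulations. For targets with the ESP, simulation amounts to tracking trajectories uniformly in time.

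\begin{lemma}\label{lem:track}
Let $g$ be a driven system, and let $L\ge1$ be a Lipschitz constant for all $g_u$.
\begin{enumerate}[label=(\roman*)]
\item If $g$ has the ESP, then for each $\delta>0$ there is $\eps>0$ such that every $\eps$-simulation satisfies $|h(F_wz)-g_w(hz)|\le\delta$ for all $z\in\Lambda$ and all words $w$.
\item Suppose that $h:\R^{2n}\to M$ is continuous, that the orbit $\{F_wz_0\}_w$ of some point $z_0$ is bounded, and that $|h(F_wz_0)-g_w(x_0)|\le\delta$ for some $x_0\in M$ and all words $w$. Then $F$ $(1+L)\delta$-simulates $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $T\ge1$ with $\diam g_w(M)\le\delta/2$ for $w\in U^T$, and choose $\eps$ with $TL^T\eps\le\delta/2$. For words of length at most $T$ the error is at most $\delta/2$. Write a longer word as $vw$ with $w\in U^T$. Then $h(F_{vw}z)$ is within $\delta/2$ of $g_w(hF_vz)$, and this point lies in $g_w(M)$ together with $g_{vw}(hz)$.

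(ii) Take for $\Lambda$ the closure of the orbit. The required estimate holds on the orbit by the triangle inequality, and on $\Lambda$ by continuity.
\end{proof}

\section{Echo states as Legendre graphs}\label{sec:echo}

This section concerns only the top row of \eqref{eq:diagram}. We describe the directions in which the input can move the state, and show that the ESP makes them isotropic.

Let $F$ be a symplectic reservoir. By Zorn's lemma, every state set contains a \textbf{minimal} one. In a minimal state set the orbit $\{F_wz\}_w$ of every point is dense, since its closure is a state set.

Regard $w\in U^T$ as a vector with coordinates $w_1,\dots,w_{kT}$, and define
\[
X_{w,i}(z)=DF_w(z)^{-1}\frac{\partial F_w(z)}{\partial w_i},\qquad
P_w(z)=\operatorname{span}_iX_{w,i}(z),\qquad P(z)=\sum_wP_w(z).
\]
The chain rule gives
\begin{equation}\label{eq:chain}
P_{vw}(z)=P_v(z)+DF_v(z)^{-1}P_w(F_vz).
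\end{equation}

\begin{lemma}[Input distribution]\label{lem:P}
Let $\Lambda$ be a minimal state set. Then $P(z)$ has the same dimension $d$ at all $z\in\Lambda$, and $P(z)=P_w(z)$ for some word $w$, depending on $z$, in the interior of some $U^T$. For all $z\in\Lambda$ and all words $w$,
\begin{equation}\label{eq:P}
DF_w(z)P(z)=P(F_wz),\qquad \im\partial_wF_w(z)\subset P(F_wz).
\end{equation}
\end{lemma}

\begin{proof}
Let $d$ be the maximum of $\dim P_w(z)$ over all words and all $z\in\Lambda$, attained at $(v,z_0)$. Then $\dim P_v=d$ on a neighbourhood of $z_0$ in $\Lambda$. Any $z\in\Lambda$ is sent into this neighbourhood by some word $v'$, and then $\dim P_{v'v}(z)=d$ by \eqref{eq:chain}. This remains true if $v'v$ is moved slightly into the interior.

Now let $z=F_{vv'}z_0$, with $v'$ arbitrary. For every $w$, the space $P_{vv'w}(z_0)$ contains $P_v(z_0)$, and so equals it by maximality. By \eqref{eq:chain}, $P_w(z)\subset DF_{vv'}(z_0)P_v(z_0)$. Hence $\dim P(z)\le d$ on a dense subset of $\Lambda$. Since $P$ is spanned by continuous vector fields, $\dim P\le d$ on all of $\Lambda$. This proves the first assertion.

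Equation \eqref{eq:chain} also gives $P(F_wz)\subset DF_w(z)P(z)$, and both spaces have dimension $d$. Finally, $\im\partial_wF_w(z)=DF_w(z)P_w(z)$.
\end{proof}

Suppose that $F$ has the ESP on a state set $\Lambda'$. Its set of \textbf{echo states} is
\[
\Lambda=\bigcap_{T\ge0}\ \bigcup_{w\in U^T}F_w(\Lambda').
\]
This is a decreasing intersection of nonempty compact sets, and it is a state set. By the ESP there are numbers $\delta_T\to0$ such that
\begin{equation}\label{eq:steer}
\text{for all $z\in\Lambda$ and all $T$, some $w\in U^T$ maps all of $\Lambda$ to within $\delta_T$ of $z$.}
\end{equation}
In particular $\Lambda$ is minimal.

\begin{theorem}[Echo states are isotropic]\label{thm:isotropic}
Let $\Lambda$ be the set of echo states of a symplectic reservoir with the ESP, and let $d$ be as in Lemma~\ref{lem:P}. Then $\Lambda$ is contained in an embedded isotropic submanifold of dimension $d$, and contains a nonempty open subset $N$ of that submanifold. In particular $d\le n$.
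\end{theorem}

\begin{proof}
\textbf{Step 1: a manifold containing $\Lambda$.} Fix $z_0\in\Lambda$ and an interior word $v_0$ at which $v\mapsto F_v(z_0)$ has rank $d$. Choose an affine family of words $v(\xi)$, $\xi\in\R^d$, with $v(0)=v_0$, and a linear map $\pi:\R^{2n}\to\R^d$, such that $\xi\mapsto\pi F_{v(\xi)}(z_0)$ is a local diffeomorphism at $0$.

The implicit function theorem gives an open ball $Y$ about $\pi F_{v_0}z_0$, a neighbourhood $O$ of $z_0$ and a smooth function $\xi(y,z)$ on $Y\times O$ such that
\[
S(y,z):=F_{v(\xi(y,z))}(z)\quad\text{satisfies}\quad \pi S(y,z)=y,\qquad S(\pi F_{v_0}z,z)=F_{v_0}z.
\]
Let $z\in\Lambda\cap O$. Then $S=S(y,z)\in\Lambda$, and by \eqref{eq:P} the image of $\partial_yS$ lies in $P(S)$. Since $\pi\,\partial_yS$ is the identity, $\pi$ is an isomorphism on $P(S)$. For $\zeta\in P(z)$, the vector $\partial_zS\,\zeta$ lies in $P(S)$ by \eqref{eq:P}, and it is annihilated by $\pi$. Therefore
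\begin{equation}\label{eq:S}
\partial_zS(y,z)\,\zeta=0\qquad(z\in\Lambda\cap O,\ \zeta\in P(z)).
\end{equation}

By \eqref{eq:steer}, choose $w$ with $F_w(\Lambda)\subset O$. The map $w'\mapsto F_{w'w}(z_0)$ on the convex set $U^T$ takes values in $\Lambda\cap O$, and its derivative takes values in $P$. By \eqref{eq:S}, the function $z\mapsto S(y,F_wz)$ is constant on $\Lambda_T=\{F_{w'}z_0:w'\in U^T\}$. By \eqref{eq:steer}, every point of $\Lambda$ is within $\delta_T$ of $\Lambda_T$. So this function is constant on $\Lambda$.

Consequently $N=S(Y,F_wz)$ does not depend on $z\in\Lambda$. It is an embedded $d$-manifold, being a graph over $Y$, and
\[
N\subset\Lambda\subset\widehat N:=F_{wv_0}^{-1}(N).
\]
The two manifolds have the same dimension, so $N$ is open in $\widehat N$ and hence in $\Lambda$.

\textbf{Step 2: isotropy.} Let $2\rho$ be the maximal rank of $\omega|_N$, and suppose that $\rho>0$. By Darboux's theorem for closed forms of constant rank, there is an open set $N'\cong B\times B'$ in $N$, with open balls $B\subset\R^{2\rho}$ and $B'\subset\R^{d-2\rho}$, on which $\omega$ is the pullback of the standard form on $B$. By \eqref{eq:steer}, there is a nonempty word whose map $G$ sends $\Lambda$ into $N'$.

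The restriction $G:N'\to N'$ is a local diffeomorphism preserving $\omega|_{N'}$, and therefore its kernel. So it covers a map $\bar G:B\to B$ that preserves the standard form. By the ESP, the compact sets $G^j(\Lambda)$ decrease to a point $(a,b)\in N'$. Hence the nonempty open sets $\bar G^j(B)$ eventually lie in any given neighbourhood of $a$, and their volumes tend to zero.

But $\bar G$ is injective on some neighbourhood of $a$, and its Jacobian is one. So $\vol\bar G^{j+1}(B)=\vol\bar G^j(B)>0$ for all large $j$. This contradiction shows that $N$ is isotropic, and so is its preimage $\widehat N$ under a symplectomorphism.
\end{proof}

\begin{theorem}[The ESP forces Legendre duality]\label{thm:legendre}
Let $\Lambda$ be the set of echo states of a symplectic reservoir $F$ with the ESP, and let $\psi:\R^n\to\R$ be any smooth potential. There is a symplectomorphism $\Phi$ of $\R^{2n}$ with $\Phi(\Lambda)\subset L_\psi$. Moreover,
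\[
\Phi\circ F_u\circ\Phi^{-1}=\tau_{d\chi_u}\circ f_u^\sharp\quad\text{on }\Phi(\Lambda),\qquad \chi_u=\psi-\psi\circ f_u^{-1},
\]
for a smooth family of embeddings $f_u:O\to\R^n$, where $O\subset\R^n$ is an open set containing the base projection of $\Phi(\Lambda)$.
\end{theorem}

\begin{proof}
Since $\tau_{d\psi}\circ f^\sharp\circ\tau_{-d\psi}=\tau_{d(\psi-\psi\circ f^{-1})}\circ f^\sharp$, it suffices to treat $\psi=0$. Regard $\R^d$ as a coordinate subspace of the zero section.

Near a point of the isotropic manifold $N$ there is a symplectic chart that sends $N$ into $\R^d$. By Lemma~\ref{lem:sympext}, it agrees near that point with a symplectomorphism $\Phi_0$ of $\R^{2n}$. Since $N$ is open in $\Lambda$, \eqref{eq:steer} gives a word $w$ such that $\Phi=\Phi_0\circ F_w$ sends $\Lambda$ into $\R^d$. After conjugating by $\Phi$, we may assume that $\Lambda\subset\R^d$.

The sets $F_v(N)\subset\Lambda$ are now open in $\R^d$, and their union is dense in $\Lambda$. Hence $DF_u(z)\R^d=\R^d$ for all $z\in\Lambda$. Write $q=(q',q'')\in\R^d\times\R^{n-d}$, let $\pi'$ be the projection onto $q'$, and put
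\[
f_u(q',q'')=\bigl(\pi'F_u((q',0),0),\,q''\bigr).
\]
The map $(u,q)\mapsto(u,f_u(q))$ is injective on the compact set $U\times\Lambda$ and has invertible derivative there. It is therefore an embedding on $U\times O$ for some open $O\supset\Lambda$. On $\Lambda$ we have $F_u(q,0)=(f_u(q),0)=f_u^\sharp(q,0)$.
\end{proof}

\begin{remark}[Comparison with the normal form theorem]
In \cite{FTA25}, the form \eqref{eq:normal} is derived on the whole phase space from the hypothesis that all Legendre graphs are preserved. Theorem~\ref{thm:legendre} derives it on the echo states, with no hypothesis about graphs, potentials or fibres.
\end{remark}

\section{Dimension bounds for symplectic reservoirs}\label{sec:lower}

We turn to the bottom row of \eqref{eq:diagram} and construct targets that are hard to simulate. The argument has two parts. The first shows that if $m>n$, the simulated state must be stored transversally to the kernel of $\omega|_P$. The second shows that the symplectic volume in these transverse directions obstructs the simulation, unless there are more than $m$ of them.

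\subsection{Two test systems}

Let $M=[-8,8]^m$ and $\theta=1/(12m)$. For each $\alpha\in M\cap\theta\mathbb Z^m$, choose a smooth function $\beta_\alpha$ that equals $1$ where $|x-\alpha|\le\theta$ and vanishes where $|x-\alpha|\ge2\theta$. For inputs $u=(s,(s_\alpha)_\alpha)$ with $s,s_\alpha\in[-1,1]^m$, define
\[
g^0_u(x)=\frac x2+2s+\kappa\sum_\alpha\beta_\alpha(x)s_\alpha.
\]
Fix $\kappa\in(0,1/16]$ so small that the last term is always bounded by $1$ and is $\frac14$-Lipschitz in $x$. Then $g^0_u$ is an embedding of $M$ into itself and is $\frac34$-Lipschitz. In particular $g^0$ has the ESP.

Let $\phi_\pm^t$ be the flows of smooth vector fields that are supported in the interior of $M$ and equal $(\log16)(x\mp\frac4{15}e_1)$ on $[-2,2]^m$. The second system has two further inputs $t_\pm\in[-1,1]$:
\[
g^1_{(u,t_+,t_-)}=\phi_+^{t_+}\circ\phi_-^{t_-}\circ g^0_u.
\]
For the inputs $u_+=(0,1,0)$ and $u_-=(0,0,1)$ we have
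\begin{equation}\label{eq:dilate}
g^1_{u_\pm}(x)=8x\mp4e_1\quad\text{on the closure of}\quad B_\pm=\{x:|x\mp\tfrac12e_1|<\tfrac14\}.
\end{equation}
We regard inputs of $g^0$ as inputs of $g^1$ with $t_\pm=0$. Put $\eps_m=\kappa/4$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m>n$, and let $F$ be a symplectic reservoir with $n$ degrees of freedom that $\eps_m$-simulates $g^0$ or $g^1$ on a state set $\Lambda$. Then:
\begin{enumerate}[label=(\roman*)]
\item $F$ does not have the ESP on $\Lambda$;
\item $F$ is not Legendre preserving;
\item $m\le2n-2$;
\item if the simulated system is $g^1$, then $m\le2n-3$.
\end{enumerate}
\end{theorem}

For the proof, we replace $\Lambda$ by a minimal state set inside it. We also extend $h$ to a continuous map $\R^{2n}\to M$ and mollify it. Thus we may assume that $h$ is smooth and that the simulation error is at most $\kappa/2$.

Let $w(s)$ be the word consisting of five zero inputs followed by $(s,0)$. Then
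\begin{equation}\label{eq:reset}
|h(F_{w(s)}z)-2s|\le 8\cdot2^{-6}+\kappa\le\tfrac14\qquad(z\in\Lambda,\ s\in[-1,1]^m).
\end{equation}
The next lemma therefore applies to $h/2$.

\begin{lemma}\label{lem:d}
Let $\Lambda$ be a minimal state set of a symplectic reservoir on $\R^{2n}$, and let $h:\R^{2n}\to\R^m$ be smooth. Suppose that a smooth family of words $w(s)$ satisfies $|h(F_{w(s)}z)-s|\le\eps<1$ for all $z\in\Lambda$ and $s\in[-1,1]^m$. Then $m\le d\le2n-1$.
\end{lemma}

\begin{proof}
By Brouwer's theorem, $s\mapsto h(F_{w(s)}z)$ attains every value of norm at most $1-\eps$. By Sard's theorem it has rank $m$ somewhere, so $d\ge m$ by \eqref{eq:P}.

The sets $F_{w(e_1)}(\Lambda)$ and $F_{w(-e_1)}(\Lambda)$ are disjoint subsets of $\Lambda$, each of volume $\vol\Lambda$. Hence $\vol\Lambda=0$. If $d=2n$, then some map $w\mapsto F_wz$ would be a submersion at an interior word, and $\Lambda$ would contain an open set.
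\end{proof}

\subsection{Factorization of the readout}

The inputs $s_\alpha$ move distant points of $M$ independently. As a result, the fibres of an invariant quotient either have dimension at least $m$ or carry almost none of the simulated state.

\begin{lemma}[Factorization]\label{lem:factor}
In the setting of Theorem~\ref{thm:lower}, let $\mathcal K$ be a family of smooth functions on $\R^{2n}$. For $z,z'\in\Lambda$, write $z\sim z'$ if $K(z)=K(z')$ for all $K\in\mathcal K$. Assume that
\begin{enumerate}[label=(\alph*)]
\item $z\sim z'$ implies $F_uz\sim F_uz'$ for all $u\in U$;
\item at each point of $\Lambda$, the differentials $dK$ span a space of dimension at least $n$.
\end{enumerate}
Then there is a map $\tilde h:\Lambda\to\R^m$ with $|\tilde h-h|\le\frac12$ which, near each point of $\Lambda$, is a smooth function of finitely many members of $\mathcal K$.
\end{lemma}

\begin{proof}
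The relation $\sim$ is closed, and each class $[z]$ is compact. By (b), a class is locally contained in a submanifold of dimension $n<m$. Since $h$ is smooth, $h([z])$ has measure zero.

\textbf{Step 1: every component $\Gamma$ of a class satisfies $\diam h(\Gamma)<\frac12$.} Suppose not. Then some coordinate of $h$ maps $\Gamma$ onto an interval of length at least $\frac12$. So there are points $z_0,\dots,z_{2n}\in\Gamma$ whose images $x_j=h(z_j)$ have mutual distances at least $1/(4n)>3\theta$.

Choose grid points $\alpha_j$ with $|x_j-\alpha_j|\le\theta$. Then $\beta_{\alpha_j}(x_l)=\delta_{jl}$. For $\mathbf s=(s^0,\dots,s^{2n})$ with $s^j\in[-1,1]^m$, let $u(\mathbf s)$ be the input with $s_{\alpha_j}=s^j$ and all other entries zero. We have
\begin{equation}\label{eq:indep}
|h(F_{u(\mathbf s)}z_j)-\tfrac12x_j-\kappa s^j|\le\tfrac12\kappa\qquad(0\le j\le2n).
\end{equation}

Let $I_j$ be the cube $\{y:|y-\frac12x_j|\le\frac12\kappa\}$. For each $z\in\Lambda$, choose points $y_j(z)\in I_j\setminus h([z])$. For fixed $y$, the set of all $z'$ with $y\in h([z'])$ is compact. So $z$ has a neighbourhood $V_z$ in $\Lambda$ such that $y_j(z)\notin h([z'])$ for all $z'\in V_z$ and all $j$.

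We now use the usual colouring argument of dimension theory. Cover $\Lambda$ by compact subsets $C_0,\dots,C_{2n}$ such that each $C_j$ is a finite disjoint union of compact pieces, each piece lying in some $V_z$. To obtain the pieces of $C_j$, take a sufficiently fine triangulation of $\R^{2n}$ and intersect $\Lambda$ with the closed stars, in the second barycentric subdivision, of the barycentres of the $j$-simplices.

On a piece of $C_j$ that lies in $V_z$, let $Y_j$ be the constant $y_j(z)$. Extend $Y_j$ to a continuous map $\Lambda\to I_j$ by Tietze's theorem. Then
\begin{equation}\label{eq:avoid}
Y_j(z')\notin h([z'])\qquad\text{for all }z'\in C_j.
\end{equation}
By \eqref{eq:indep}, the continuous map
\[
\mathbf s\longmapsto\Bigl(s^j-\kappa^{-1}\bigl[h(F_{u(\mathbf s)}z_j)-Y_j(F_{u(\mathbf s)}z_0)\bigr]\Bigr)_{j=0}^{2n}
\]
sends the cube $[-1,1]^{m(2n+1)}$ into itself. Let $\mathbf s$ be a fixed point, put $z'=F_{u(\mathbf s)}z_0$, and choose $j$ with $z'\in C_j$. Then $Y_j(z')=h(F_{u(\mathbf s)}z_j)$, while $F_{u(\mathbf s)}z_j\sim z'$ by (a). This contradicts \eqref{eq:avoid}.

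\textbf{Step 2: construction of $\tilde h$.} In a compact metric space, each component is the intersection of the open and closed sets containing it. By Step~1, each class $[z]$ is therefore a finite disjoint union of compact sets whose images under $h$ have diameter less than $\frac12$. Thickening these sets gives an open neighbourhood $O_z$ of $[z]$ in $\Lambda$ and a locally constant map $h_z:O_z\to\R^m$ with $|h_z-h|<\frac12$.

By compactness, there are $K_1,\dots,K_l\in\mathcal K$ such that $\sum_i(K_i-K_i(z))^2$ is bounded away from zero on $\Lambda\setminus O_z$. Composing this sum with a cutoff gives a smooth function $\nu_z\ge0$ of $K_1,\dots,K_l$ which is positive at $z$ and whose support in $\Lambda$ lies in $O_z$. Finitely many of the $\nu_z$ have a positive sum on $\Lambda$. Summing over these, put $\tilde h=\sum\nu_zh_z/\sum\nu_z$.
\end{proof}

\subsection{Proof of the lower bounds}

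\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:d}, $n<m\le d\le2n-1$. Fix $z\in\Lambda$ and put $c(s)=F_{w(s)}z$ for $s\in[-1,1]^m$. By \eqref{eq:P}, for every word $v$ the derivative of $F_v\circ c$ takes values in $P$.

Let $B_*=(-1,1)^m$, and let $\Omega\subset B_*$ be open. Say that a continuous map $f:\overline\Omega\to\R^m$ \emph{covers on} $\Omega$ if $|f|\ge\frac74$ on $\partial\Omega$ and the Brouwer degree $\deg(f,\Omega,0)$ is $1$. In that case the degree is $1$ at every point of $B_*$. Moreover, any continuous map within $\frac12$ of $f$ attains on $\Omega$ every value in $B_*$. By \eqref{eq:reset}, $h\circ c$ covers on $B_*$.

\textbf{(i)} If $F$ had the ESP, the minimal set $\Lambda$ would be its set of echo states, and Theorem~\ref{thm:isotropic} would give $d\le n$.

\textbf{(ii)} If $F$ is Legendre preserving, Lemma~\ref{lem:factor} applies to $\mathcal K=\{q_1,\dots,q_n\}$. The smooth map $\tilde h\circ c$ then has rank at most $n<m$. Its image contains $B_*$, contradicting Sard's theorem.

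\textbf{(iii)} Differentiating $F_w^*\omega=\omega$ with respect to $w_i$ shows that the one-form $\omega(X_{w,i},\cdot)$ is closed, and hence exact. Let $\mathcal K$ consist of all primitives of all these forms. The pullback of $X_{w,i}$ by $F_u$ is $X_{uw,k+i}$, so $K\circ F_u\in\mathcal K$ whenever $K\in\mathcal K$. The differentials $dK$ span a space of dimension $d>n$. Thus Lemma~\ref{lem:factor} gives a map $\tilde h$.

Assume that $m\ge2n-2$. The rank of $\omega$ on $P$ is even and at most $2n-1$, so it is at most $m$. For an $m$-tuple $\zeta=(\zeta_1,\dots,\zeta_m)$ of vectors, put
\[
\sigma(\zeta)=\bigl|\det\bigl(\omega(\zeta_i,\zeta_j)\bigr)\bigr|^{1/2}.
\]
If $Z$ and $\zeta$ are $m$-tuples in the same space $P(z')$, $z'\in\Lambda$, then
\begin{equation}\label{eq:pf}
\bigl|\det\bigl(\omega(Z_i,\zeta_j)\bigr)\bigr|=\sigma(Z)\,\sigma(\zeta).
\end{equation}
To see this, pass to the quotient of $P(z')$ by the kernel of $\omega|_{P(z')}$. If it has dimension less than $m$, both sides vanish. Otherwise, in a symplectic basis of the quotient, both sides equal $|\det Z\,\det\zeta|$.

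In a local representation of $\tilde h$ as a smooth function of members of $\mathcal K$, we have $d\tilde h_i=\omega(Z_i,\cdot)$ with $Z_i\in P$. Finitely many such representations, on compact neighbourhoods, cover $\Lambda$. So $\sigma(Z)\le C$ for a constant $C$. Since $F_v$ preserves $\omega$, \eqref{eq:pf} gives
\begin{equation}\label{eq:jac}
|\det D(\tilde h\circ F_v\circ c)|\le C\,\sigma\bigl(D(F_v\circ c)\bigr)=C\,\sigma(Dc)\qquad\text{for every word }v.
\end{equation}
If $m\ge2n-1$, the rank of $\omega$ on $P$ is less than $m$, so $\sigma(Dc)=0$. Then the image of $\tilde h\circ c$ has measure zero and cannot contain $B_*$.

\textbf{(iv)} It remains to exclude $m=2n-2$ for $g^1$. For words $v$ in the two inputs $u_\pm$, put $f_v=h\circ F_v\circ c$ and define open sets by
\[
\Omega_\emptyset=B_*,\qquad \Omega_{vu_\pm}=\{s\in\Omega_v: f_v(s)\in B_\pm\}.
\]
Since $B_+\cap B_-=\emptyset$, the $2^T$ sets belonging to words of length $T$ are pairwise disjoint.

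We show by induction that $f_v$ covers on $\Omega_v$. Suppose this holds for $v$, and let $\Omega'=\Omega_{vu_\pm}$. On $\overline{\Omega'}$ we have $|f_v|\le\frac34$, so $\overline{\Omega'}$ does not meet $\partial\Omega_v$. It follows that $f_v(\partial\Omega')\subset\partial B_\pm$, and excision gives $\deg(f_v,\Omega',\pm\frac12e_1)=1$. Thus $8f_v\mp4e_1$ has norm $2$ on $\partial\Omega'$ and degree $1$ at $0$. By \eqref{eq:dilate}, $f_{vu_\pm}$ is within $\frac14$ of this map on $\overline{\Omega'}$, so it covers on $\Omega'$.

Hence $\tilde h\circ F_v\circ c$ maps $\Omega_v$ onto a set containing $B_*$. By the area formula and \eqref{eq:jac},
\[
2^T\vol B_*\le\sum_{v\in\{u_+,u_-\}^T}C\int_{\Omega_v}\sigma(Dc)\,ds\le C\int_{B_*}\sigma(Dc)\,ds.
\]
The right side is finite and independent of $T$, which is a contradiction.
\end{proof}

\section{Hamiltonian realizations in the minimal dimension}\label{sec:upper}

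We now complete diagram \eqref{eq:diagram} in all the dimensions that Theorem~\ref{thm:lower} allows. The case $m\le n$ is the classical doubling.

\begin{proposition}\label{prop:double}
If $m\le n$, every driven system $g$ of dimension $m$ has a full $0$-simulation by a Legendre preserving Hamiltonian reservoir with $n$ degrees of freedom and a linear readout. If $g$ has the ESP, then so does the reservoir on its state set.
\end{proposition}

\begin{proof}
Write $g_u=\mathsf R\circ f_u$ on $M$ as in Lemma~\ref{lem:isotopy}. The cotangent lift of $f_u$ is generated by $\langle p,A(t,u,q)\rangle$. The lift of $\mathsf R$ is the identity or a half turn of the $(q_1,p_1)$-plane. Compose these lifts, let the remaining degrees of freedom stay fixed, and take $\Lambda=M\times\{0\}$.
\end{proof}

\subsection{A symplectic eraser}

The saving comes from a single map of $\R^4$, with coordinates $(a,b,y,\eta)$ and form $da\wedge db+dy\wedge d\eta$. On the hyperplane $\eta=0$, it nearly retains $a$ and nearly resets $b$ and $y$. It returns points to this hyperplane exactly, which allows it to be used repeatedly.

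\begin{lemma}[Eraser]\label{lem:eraser}
For all $R,\eps>0$ there is a compactly supported Hamiltonian diffeomorphism $E$ of $\R^4$ such that, whenever $|a|,|b|,|y|\le R$,
\[
E(a,b,y,0)\in\{\eta=0\}\qquad\text{and}\qquad|E(a,b,y,0)-(a,0,0,0)|\le\eps.
\]
\end{lemma}

\begin{proof}
We first coil the $(a,b)$-plane around the $a$-axis. For $\mu>0$ and $b>-2R$, put
\[
t=a/\mu,\qquad r=\mu\sin t+\sqrt{2\mu(b+2R)},\qquad\varphi(a,b)=(a+r\cos t,\,-r\sin t).
\]
Then
\[
d\varphi_1\wedge d\varphi_2=\Bigl(\frac r\mu-\sin t\Bigr)\,da\wedge dr=\frac1{2\mu}\,da\wedge d\bigl((r-\mu\sin t)^2\bigr)=da\wedge db.
\]
So $\varphi$ is an area preserving immersion. Fix $\mu$ with $\mu+\sqrt{6\mu R}\le\eps$. Then $|\varphi(a,b)-(a,0)|\le\eps$ on the square $[-R,R]^2$.

For fixed $a$ the map $b\mapsto\varphi(a,b)$ is injective, and $\varphi$ is locally injective. By compactness, there is $\gamma>0$ such that distinct points of the square with the same image have $|a-a'|>\gamma$.

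We separate these sheets in the $y$-direction. Let $\lambda=\eps/(2R)$, choose $\delta\in(0,\lambda]$ with $2R\delta\le\lambda\gamma$, and define near $\Sigma=[-R,R]^3\times\{0\}$ the map
\[
G(a,b,y,\eta)=\bigl(\varphi(a,\,b-\lambda\eta/\delta),\ \lambda a+\delta y,\ \eta/\delta\bigr).
\]
It pulls the symplectic form back to
\[
da\wedge\Bigl(db-\frac\lambda\delta\,d\eta\Bigr)+(\lambda\,da+\delta\,dy)\wedge\frac{d\eta}\delta=da\wedge db+dy\wedge d\eta,
\]
and it has both required properties on $\Sigma$.

Suppose two points of $\Sigma$ have the same image under $G$. The third coordinate gives $|a-a'|\le2R\delta/\lambda\le\gamma$. Hence $(a,b)=(a',b')$, and then $y=y'$. So $G$ is injective on the compact convex set $\Sigma$, and is a symplectic embedding of a neighbourhood of it. Lemma~\ref{lem:sympext} provides $E$.
\end{proof}

\subsection{Realization of arbitrary driven systems}

The construction uses three auxiliary coordinates. The coordinate $b$ absorbs the back reaction of each elementary operation. The coordinate $y$ allows $b$ to be erased, and $\eta$ is conjugate to $y$.

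\begin{theorem}[Three auxiliary dimensions suffice]\label{thm:upper}
Let $m\le2n-3$ and $\eps>0$. Every driven system $g$ of dimension $m$ has a full $\eps$-simulation by a Hamiltonian reservoir with $n$ degrees of freedom. The readout is a coordinate projection, and the Hamiltonian has compact support.
\end{theorem}

\begin{proof}
Taking the product of $g$ with the map $x\mapsto x/2$ on a cube, we may assume that $m=2n-3$. Composing $g$ with a contraction close to the identity, centred at an interior point of $M$, we may also assume that $g(U\times M)$ lies in the interior of $M$.

Use coordinates $(x,b,y,\eta)\in\R^m\times\R^3$, with conjugate pairs
\[
(x_1,b),\quad(x_2,x_3),\ \dots,\ (x_{m-1},x_m),\quad(y,\eta).
\]
Let $\Pi=\{\eta=0\}$, let $h$ be the projection onto $x$, and let $\iota(x)=(x,0,0,0)$. Call a continuous family of maps $f_u:\R^m\to\R^m$, $u\in U$, \emph{realizable} if for every compact $\Sigma\subset\Pi$ and every $\delta>0$ there is a Hamiltonian reservoir $F$ with
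\begin{equation}\label{eq:realizable}
F_u(z)\in\Pi,\qquad|F_u(z)-\iota f_u(hz)|\le\delta\qquad(z\in\Sigma,\ u\in U).
\end{equation}

\textbf{Step 1: closure properties.} Locally uniform limits of realizable families are realizable. So are compositions $f'_u\circ f_u$. Indeed, realize $f$ on $\Sigma$ by $F$, with an error so small that $|f'_u(hF_uz)-f'_u(f_u(hz))|\le\delta/2$. Then realize $f'$ on the compact set $F(U\times\Sigma)\subset\Pi$ with error $\delta/2$, and compose the two reservoirs.

\textbf{Step 2: a source of realizable families.} Let $\Psi$ be a Hamiltonian reservoir with $\Psi_u(\Pi)\subset\Pi$. We claim that $h\circ\Psi_u\circ\iota$ is realizable.

Let the erasers of Lemma~\ref{lem:eraser} act on $(x_1,b,y,\eta)$. One of them, $E$, sends every $z\in\Sigma$ to a point of $\Pi$ so close to $\iota h(z)$ that $|h\Psi_uE(z)-h\Psi_u\iota h(z)|\le\delta/2$. Choose another, $E'$, with error $\delta/2$ on the compact set $\Psi(U\times E(\Sigma))\subset\Pi$. Then $F_u=E'\circ\Psi_u\circ E$ satisfies \eqref{eq:realizable}.

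\textbf{Step 3: elementary maps.} We apply Step~2 to the following Hamiltonians. None depends on $y$, so their flows preserve $\Pi$.
\begin{enumerate}[label=(\alph*)]
\item Let $H=b\,A(u,x)$, where $A$ is a smooth function with compact support. The flow is complete, because $x$ stays bounded and $\dot b=-b\,\partial_{x_1}A$. On $\{b=0\}$ it is the flow of the vector field $Ae_1$.
\item Let $H=\lambda bx_j$, with $j\ge2$ and $\lambda\in\R$. On $\{b=0\}$ its time-one map is the shear $x_1\mapsto x_1+\lambda x_j$.
\item Let $H=\pm\lambda x_1x_{j'}$, where $x_{j'}$ is conjugate to $x_j$ and $j\ge2$. With the appropriate sign, its time-one map is the shear $x_j\mapsto x_j+\lambda x_1$, together with a change of $b$.
\item Let $H=\frac\pi2(x_1^2+b^2)$. Its time-one map reverses the signs of $x_1$ and $b$.
\end{enumerate}
A quarter turn of the $(x_1,x_j)$-plane is a product of three shears of types (b) and (c), so it is realizable. Conjugating (a) by such turns, we see that the flow of $Ae_j$ is realizable for every $j$ and every compactly supported smooth function $A(u,x)$.

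\textbf{Step 4: splitting.} By Lemma~\ref{lem:isotopy}, $g_u=\mathsf R\circ f_u$ on $M$, where $f_u$ is the time-one map of a compactly supported field $\sum_jA_j(t,u,x)e_j$. For $l=0,\dots,N-1$ in turn, apply the time-$1/N$ flows of the fields $A_j(l/N,u,\cdot)e_j$, $j=1,\dots,m$. By the Lie--Trotter formula, this composition converges to $f_u$ as $N\to\infty$, uniformly in $u$ and $x$. By Step~1 and (d), $\mathsf R\circ f_u$ is realizable.

Apply \eqref{eq:realizable} to this family and to $\Lambda=M\times[-1,1]^2\times\{0\}$. Take $\delta$ smaller than $\eps$, than $1$, and than the distance from $g(U\times M)$ to $\partial M$. Then $\Lambda$ is a state set, and we obtain a full $\eps$-simulation. Finally, cut off the Hamiltonian outside a ball that contains all trajectories issuing from $\Lambda$ during one step.
\end{proof}

The upper and lower bounds now match.

\begin{theorem}[Main theorem]\label{thm:main}
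Let $m,n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every driven system of dimension $m$ can be $\eps$-simulated, for every $\eps>0$, by a symplectic reservoir with $n$ degrees of freedom if and only if
\[
m\le\max\{n,\,2n-3\}.
\]
\item The same can be done with Legendre preserving reservoirs if and only if $m\le n$.
\item The same can be done for all driven systems with the ESP, using reservoirs with the ESP on their state sets, if and only if $m\le n$.
\end{enumerate}
Whenever the stated inequality holds, the reservoir can be chosen Hamiltonian, the simulation full, and the readout linear. Whenever it fails, there are a target and a positive error that cannot be attained with any continuous readout.
\end{theorem}

\begin{proof}
\textbf{($\Leftarrow$)} Use Proposition~\ref{prop:double} if $m\le n$, and Theorem~\ref{thm:upper} if $m\le2n-3$.

\textbf{($\Rightarrow$)} Suppose that $m>n$. Theorem~\ref{thm:lower}(iv), applied to $g^1$, gives (i). Parts (ii) and (i) of that theorem, applied to $g^0$, give (ii) and (iii) respectively.
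\end{proof}

\begin{remark}[Comparison with volume preservation]
If $f_u$ are diffeomorphisms of $\R^m$ extending $g_u$, the volume preserving maps $(x,\eta)\mapsto(f_u(x),\eta/\det Df_u(x))$ simulate $g$ exactly in dimension $m+1$. Lemmas~\ref{lem:P} and~\ref{lem:d} use only volume preservation, so this is optimal. This proves the first row of the table in the introduction. The loss of two further dimensions is specific to symplectic maps.
\end{remark}

\begin{remark}[Contracting targets]
By Theorem~\ref{thm:lower}(iii), the contraction $g^0$ already forces $m\le\max\{n,2n-2\}$. For odd $m$, the number of degrees of freedom in Theorem~\ref{thm:main}(i) is therefore optimal even for contracting targets. By Lemma~\ref{lem:track}, it is then also optimal for tracking their trajectories uniformly in time. For even $m\ge4$ our proof uses the expansions in $g^1$. We do not know whether targets with the ESP allow one degree of freedom to be saved in that case.
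\end{remark}

\subsection{Delay lines and fading memory filters}

Let $U=[-1,1]$. A reservoir \textbf{recalls $m$ inputs with error $\eps$} if there are a state set $\Lambda$ and a continuous map $h:\Lambda\to\R^m$ with $|h(F_wz)-w|\le\eps$ for all $z\in\Lambda$ and $w\in U^m$.

\begin{theorem}[Memory of symplectic reservoirs]\label{thm:delay}
Let $r\ge1$ and $0<\eps<1$. The least number of degrees of freedom of a symplectic reservoir that recalls $2r$ inputs with error $\eps$ is $r+1$. Among reservoirs with the ESP on the state set, it is $2r$.
\end{theorem}

\begin{proof}
For the lower bounds, pass to a minimal state set and to a smooth readout with error less than $1$. Lemma~\ref{lem:d}, with $w(s)=s$, gives $2r\le d\le2n-1$, so $n\ge r+1$. Under the ESP, Theorem~\ref{thm:isotropic} gives $n\ge d\ge2r$.

For the first upper bound, use coordinates $\xi=(q_1,\dots,q_r,p_1,\dots,p_r)$ and $(y,\eta)$. The signed cyclic shift
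\[
W(\xi,y,\eta)=(-\xi_{2r},\xi_1,\dots,\xi_{2r-1},y,\eta)
\]
is symplectic. Let $E$ be an eraser acting on $(q_r,p_r,y,\eta)$, with $R=2$ and error $\eps/2$, and put
\begin{equation}\label{eq:cycle}
F_u(z)=WE(z)+ue_1.
\end{equation}
The new value of $q_1$ is within $\eps/2$ of $u$, and the new value of $p_1$ is within $\eps/2$ of the old $q_r$. The other entries of $\xi$ are shifted exactly. Hence
\[
\Lambda=\{|q_i|\le1+\eps/2,\ |p_i|\le1+\eps,\ |y|\le1,\ \eta=0\}
\]
is a state set, and $h=(\xi_{2r},\dots,\xi_1)$ recalls $2r$ inputs with error $\eps$.

For the second upper bound, consider the driven system $x\mapsto((1-\delta)u+\delta x_{2r},x_1,\dots,x_{2r-1})$ on $[-1,1]^{2r}$, with $\delta=\eps/2$. It has the ESP and recalls $2r$ inputs with error $\eps$. Apply Proposition~\ref{prop:double}.
\end{proof}

The optimal reservoir \eqref{eq:cycle} has the ring topology of a simple cycle reservoir \cite{LFT24}, with one nonlinearity acting on four coordinates. Our last result answers the universality question of \cite{FTA25} for the Legendre preserving class, and shows that about half as many degrees of freedom are enough outside it.

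\begin{corollary}[Universality]\label{cor:universal}
Let $U\subset\R^k$ be a convex body, and let $\mathcal H:U^{\mathbb Z_-}\to\R$ have fading memory, that is, be continuous in the product topology. Let $\delta>0$. Choose $L\ge1$ such that $\mathcal H$ changes by at most $\delta/4$ when all but the last $L$ inputs are changed. Then there are a Hamiltonian reservoir, a state set and a linear readout whose output is within $\delta$ of $\mathcal H$ from step $L$ onwards, for all inputs and all initial states in the state set. The reservoir can be chosen
\begin{enumerate}[label=(\roman*)]
\item Legendre preserving and with the ESP, with $kL+1$ degrees of freedom; or
\item with $\lceil kL/2\rceil+2$ degrees of freedom.
\end{enumerate}
\end{corollary}

\begin{proof}
Such an $L$ exists by uniform continuity. By the Weierstrass theorem, there is a polynomial $Q$ with $|\mathcal H(\mathbf u)-Q(u_0,\dots,u_{1-L})|\le\delta/2$. Choose $c_0>\max_{U^L}|Q|$. For $\gamma\in(0,1)$, define a driven system on $U^L\times[-c_0,c_0]$ by
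\[
x'=\bigl((1-\gamma)u+\gamma x^L,\,x^1,\dots,x^{L-1}\bigr),\qquad o'=(1-\gamma)Q(x')+\gamma o.
\]
Each update is an embedding. The variable $x$ contracts by the factor $\gamma$ every $L$ steps, and $o$ obeys a contraction driven by $x$, so the system has the ESP. From step $L$ onwards, $o$ is within $O(\gamma)$ of the value of $Q$ at the last $L$ inputs. Fix $\gamma$ so that this error is at most $\delta/4$. The system has dimension $kL+1$. Proposition~\ref{prop:double} gives (i), and Theorem~\ref{thm:upper} with Lemma~\ref{lem:track}(i) gives (ii).
\end{proof}

\begin{remark}[Sensitivity]
No bounded symplectic reservoir can forget robustly for all time. Suppose that, for $T$ steps with inputs $\pm1$, all trajectories from a ball of radius $\delta$ stay in a ball of radius $R$, and that a readout reports the sign of the last input. Then the $2^T$ images of the small ball are disjoint, so $T\le2n\log_2(R/\delta)$.

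In Theorem~\ref{thm:upper} this sensitivity is confined to the coordinate $\eta$, which must be exactly zero. The state set is mapped into its interior relative to $\{\eta=0\}$, so sufficiently small errors in the other $2n-1$ coordinates only add to the simulation error. Our results count dimensions. They do not bound the derivatives of the updates as $\eps\to0$.
\end{remark}

\appendix
\section{Extension of embeddings}\label{app}

Both lemmas are standard; see \cite[Appendix A]{Sch05} for the first. We include the proofs in the form needed above.

\begin{lemma}\label{lem:sympext}
Let $G$ be a symplectic embedding into $\R^{2n}$ of a neighbourhood of a compact convex set $\Sigma\subset\R^{2n}$. Then $G$ agrees on $\Sigma$ with a compactly supported Hamiltonian diffeomorphism.
\end{lemma}

\begin{proof}
We may assume that the neighbourhood $V$ is open and convex, and that $0\in\Sigma$. The maps
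\[
z\mapsto G(0)+\frac{G(tz)-G(0)}t,\qquad0<t\le1,
\]
are symplectic embeddings of $V$. They extend smoothly to $t=0$, where they give an affine symplectic map. The affine symplectic group is connected, so there is a smooth path $G_t$ of symplectic embeddings from the inclusion to $G$. Its velocity field is Hamiltonian, since $G_t(V)$ is simply connected. Cut off the Hamiltonian outside a neighbourhood of the compact set $\{(t,G_t(z)):0\le t\le1,\ z\in\Sigma\}$.
\end{proof}

\begin{lemma}\label{lem:isotopy}
For every driven system $g$ there is a smooth vector field $A(t,u,x)$ on $\R^m$, with compact support, whose time-one map $f_u$ satisfies $g_u=\mathsf R\circ f_u$ on $M$. Here $\mathsf R$ is independent of $u$ and is either the identity or the reflection $x_1\mapsto-x_1$.
\end{lemma}

\begin{proof}
Since $U\times M$ is connected, we can choose $\mathsf R$ so that all the maps $\mathsf R\circ g_u$ preserve orientation. Move $u$ along a segment to a fixed $u_0\in U$. Deform $\mathsf R\circ g_{u_0}$ to an affine map by rescaling about an interior point of $M$, as in the previous proof. Then join this affine map to the identity. After reversing and reparametrizing time, we obtain an isotopy of embeddings from the inclusion of $M$ to $\mathsf R\circ g_u$, smooth in $(t,u,x)$. Extend its velocity field from the compact trace of $[0,1]\times U\times M$ by a cutoff.
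\end{proof}

\begin{thebibliography}{FTX26}

\bibitem[ABL25]{ABL25} C.~Aykroyd, A.~Bourgoin, and C.~Le~Poncin-Lafitte. Hamiltonian treatment of non-conservative systems. arXiv:2507.18658, 2025.

\bibitem[Bat31]{Bat31} H.~Bateman. On dissipative systems and related variational principles. \emph{Physical Review}, 38:815--819, 1931.

\bibitem[BC85]{BC85} S.~Boyd and L.~O.~Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Transactions on Circuits and Systems}, 32:1150--1161, 1985.

\bibitem[BO16]{BO16} L.~Buhovsky and E.~Opshtein. Some quantitative results in $C^0$ symplectic geometry. \emph{Inventiones Mathematicae}, 205:1--56, 2016.

\bibitem[CS87]{CS87} P.~E.~Crouch and A.~J.~van der Schaft. \emph{Variational and Hamiltonian Control Systems}. Springer, 1987.

\bibitem[FS07]{FS07} A.~Figotin and J.~H.~Schenker. Hamiltonian structure for dispersive and dissipative dynamical systems. \emph{Journal of Statistical Physics}, 128:969--1056, 2007.

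\bibitem[FTA25]{FTA25} R.~S.~Fong, G.~Tanaka, and K.~Aihara. Symplectic representations of Legendre dynamics. arXiv:2512.19409, 2025.

\bibitem[FTX26]{FTX26} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang, and A.~Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.

\bibitem[Gal13]{Gal13} C.~R.~Galley. Classical mechanics of nonconservative systems. \emph{Physical Review Letters}, 110:174301, 2013.

\bibitem[GO18]{GO18} L.~Grigoryeva and J.-P.~Ortega. Echo state networks are universal. \emph{Neural Networks}, 108:495--508, 2018.

\bibitem[Gro86]{Gro86} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Jae01]{Jae01} H.~Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

\bibitem[JS90]{JS90} B.~Jakubczyk and E.~D.~Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM Journal on Control and Optimization}, 28:1--33, 1990.

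\bibitem[JZZ20]{JZZ20} P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang, and G.~E.~Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks}, 132:166--179, 2020.

\bibitem[Lan61]{Lan61} R.~Landauer. Irreversibility and heat generation in the computing process. \emph{IBM Journal of Research and Development}, 5:183--191, 1961.

\bibitem[LFT24]{LFT24} B.~Li, R.~S.~Fong, and P.~Ti\v{n}o. Simple cycle reservoirs are universal. \emph{Journal of Machine Learning Research}, 25(158):1--28, 2024.

\bibitem[LM95]{LM95} F.~Lalonde and D.~McDuff. The geometry of symplectic energy. \emph{Annals of Mathematics}, 141:349--371, 1995.

\bibitem[Nas54]{Nas54} J.~Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60:383--396, 1954.

\bibitem[Sch05]{Sch05} F.~Schlenk. \emph{Embedding Problems in Symplectic Geometry}. De Gruyter, 2005.

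\bibitem[SDD11]{SDD11} H.~Sandberg, J.-C.~Delvenne, and J.~C.~Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. \emph{IEEE Transactions on Automatic Control}, 56:293--308, 2011.

\bibitem[Sma67]{Sma67} S.~Smale. Differentiable dynamical systems. \emph{Bulletin of the American Mathematical Society}, 73:747--817, 1967.

\bibitem[Tur03]{Tur03} D.~Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity}, 16:123--135, 2003.

\bibitem[XY26]{XY26} B.~Xu and T.~Yaguchi. CoSynFlow: Conformal symplectic neural flows for cross-system prediction of dissipative Hamiltonian dynamics. arXiv:2608.00571, 2026.

\end{thebibliography}
\end{document}
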